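# Which Backups Can a Decomposed Critic Use? A Complexity Dichotomy under ε-Greedy Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

The decomposed policy gradient method DOP trains an additive critic with a mixture of TD(λ) and tree backup. Its policy improvement theorem, however, is proved for a critic fitted to the true action values. We ask which backups such a theorem can be extended to. Our setting is fully observed tabular team games with fixed numbers of agents and actions, expected updates, and data generated by the current actor under a fixed ε-greedy exploration rate.

For on-policy data we prove a dichotomy over all multi-step backups that satisfy mild regularity and symmetry conditions. If the traces are additive in the latest joint action at deterministic actors, a rest point of actor and critic can be computed in polynomial time. Otherwise, finding one within a constant tolerance is PPAD-hard. If the behavior and target policies explore at different rates, every such backup is PPAD-hard or has traces whose second moment is exponential in the number of agents.

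For DOP the problem is PPAD-complete whenever multi-step tree backup has positive weight, even with two agents, two actions and on-policy data. We also construct a long-horizon game in which DOP's only rest point is nearly the worst policy.

## 1 Introduction

Value decomposition makes a centralized critic affordable by writing it as a sum of local terms (Sunehag et al., 2018). DOP (Y. Wang et al., 2021) brings this idea to actor-critic learning. The expectation of an additive critic is cheap to compute, so DOP can reuse old data through tree backup (Precup et al., 2000). Its authors prove that the approximation error of the critic does not prevent policy improvement.

That proof treats critic training as a least-squares fit to the true action values, and the authors note that the actual loss is different. One might hope to close the gap once the policy has settled and the replay buffer has become on-policy. Failing that, DOP might at least improve some modified objective. We show that both hopes fail, and we identify the responsible property of the backup.

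We work in the tabular ε-greedy model of Section 2. A *rest point* is an actor and a critic that the expected updates leave unchanged. We prove three results.

1. **A dichotomy for backups (Theorem 1).** We give an algebraic condition on the traces, called *balance*. Every admissible unbalanced backup has improvement cycles and PPAD-hard rest points. On-policy, balanced backups have a potential function and rest points computable in polynomial time. With different exploration rates, balance forces traces of exponential second moment and excludes every finite-step backup.
2. **The complexity of DOP (Theorem 2).** On on-policy data DOP's critic always converges, yet finding a rest point is PPAD-complete. Let κ be the weight of tree backup and λ the trace parameter. With the other parameters fixed, the problem changes from hard to easy at a tolerance of order κλ.
3. **Convergence to nearly the worst policy (Theorem 3).** For every κ > 0 there is a long-horizon two-agent game where DOP's unique rest point has nearly minimal return. Setting κ = 0 removes the failure.

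In all our games the optimal policy can be found by linear programming, and the critic has separate parameters at each state. The difficulty comes from combining the traces with the decomposition over agents.

**Related works on decomposed critics.** The closest work is by J. Wang et al. (2021). They show that fitted Q-iteration with an additive critic can diverge on uniform data, and that it has an optimal fixed point when exploration is sufficiently small. Wan et al. (2022) describe the suboptimal fixed points of such critics in matrix games. Our lower bounds hold at every fixed exploration rate, in games where the critic update is a contraction, and they cover a whole class of backups. Appendix E discusses other work and the sources of our techniques.

## 2 Background

Fix $n\ge2$ agents, an action set $A$ of size $m\ge2$, and a discount $\gamma\in(0,1)$. A *game* has a finite state set $S$ observed by all agents, a shared reward $r:S\times A^n\to[-1,1]$, and transitions $P(s'|s,\mathbf a)$. Rows of $P$ sum to at most one, and the missing mass ends the episode. Games are given as rational tables, and all fixed parameters are rational. Unmarked norms are maximum norms. For a signed measure $\nu$ on $A^n$ we write $\nu[y]=\sum_{\mathbf a}\nu(\mathbf a)y(\mathbf a)$.

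**Actors.** An actor $x$ specifies a distribution $x_i(\cdot|s)$ for each agent and state. We call $x(s)=(x_i(\cdot|s))_i$ its *entry* at $s$. Let $u$ and $U$ be uniform on $A$ and $A^n$. The behavior policy $\beta$ and the target policy $\pi$ are the products of
$$\beta_i=(1-\varepsilon)x_i+\varepsilon u,\qquad \pi_i=(1-\varepsilon')x_i+\varepsilon'u,$$
where $0<\varepsilon<1$ and $0\le\varepsilon'<1$. This describes a finite replay buffer that the current actor has refilled. We say *on-policy* if $\varepsilon'=\varepsilon$ and *off-policy* otherwise.

**Critics.** A critic $Q$ has $Q(s,\cdot)\in F$ at every state. By default $F$ consists of the additive functions $\sum_i f_i(a_i)$, which is the tabular form of DOP's critic. On-policy we also allow *factored* critics: given groups of agents that cover the team, $F$ is spanned by the functions that depend on the actions of one group.

Let $\Pi$ be the statewise orthogonal projection onto $F$ in $L^2(\beta)$. The *local values* of $Q$ are $q_i(s,b)=\mathbb E_\beta[Q(s,\mathbf a)\mid a_i=b]$. For an additive critic these are DOP's weighted local critics, up to a constant at each state. Since $F$ contains every function of $a_i$,
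$$\mathbb E_\beta[\Pi y\mid a_i]=\mathbb E_\beta[y\mid a_i].\tag{1}$$

**Backups.** A backup is a sequence of traces $w_0=1,w_1,w_2,\dots$, where $w_t$ is a function of the history $h_t=(x(s_1),\mathbf a_1,\dots,x(s_t),\mathbf a_t)$. Its expected target is
$$\mathcal YQ(s_0,\mathbf a_0)=Q(s_0,\mathbf a_0)+\mathbb E\sum_{t\ge0}\gamma^tw_t\big(r_t+\gamma\,\pi[Q(s_{t+1},\cdot)]-Q(s_t,\mathbf a_t)\big).\tag{2}$$
Later actions are drawn from $\beta$, and all quantities after termination are zero. Least-squares regression on this target, with every state present in the data, gives the update $Q\leftarrow\Pi\mathcal YQ$. A fixed point is a *converged critic*.

A history is *deterministic* if all its actor entries are. A backup is *admissible* if:

- **(R1)** For some $C$, we have $|w_t|\le C^t$, and $\mathbb E|w_t|\le C$ for every game, actor and starting state.
- **(R2)** Each $w_t$ is Lipschitz in the actor entries and rational at deterministic histories.
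- **(R3)** $w_t$ is unchanged if an agent's actions are renamed in both $x(s_t)$ and $\mathbf a_t$.

TD(λ), tree backup, importance-sampling traces and Retrace (Munos et al., 2016) are admissible, as are their truncations and mixtures. On-policy, minimizing DOP's mixed loss is the same as regressing on the mixed target. Its traces are
$$w_t=\kappa c_t+(1-\kappa)\lambda^t,\qquad c_t=\mathbf 1\{t<k\}\prod_{l=1}^t\lambda\,\pi(\mathbf a_l|s_l).\tag{3}$$

**Rest points.** A pair $(x,Q)$ is a *$\xi$-rest point* if $\|Q-\Pi\mathcal YQ\|\le\xi$ and
$$\max_bq_i(s,b)-\sum_bx_i(b|s)q_i(s,b)\le\xi\quad\text{for all }s,i.\tag{4}$$
It is *exact* if $\xi=0$. In that case (4) says that the projected DOP gradient step does not move the actor.

## 3 Analysis

We first determine what a decomposed backup evaluates. We then compare this with what the actors improve.

### 3.1 What a Decomposed Backup Evaluates

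Let $\mathbb E_s$ denote expectation over trajectories with $s_1=s$. Regrouping (2) gives $\mathcal YQ=r+\gamma PZ_Q$, where
$$Z_Q(s)=\mathbb E_s\sum_{t\ge1}\gamma^{t-1}\Big(w_t\big(r_t-Q(s_t,\mathbf a_t)\big)+w_{t-1}\pi[Q(s_t,\cdot)]\Big).\tag{5}$$
Define the affine map $\mathcal TZ=Z_{\Pi(r+\gamma PZ)}$, and let $L$ be its linear part. The converged critics are exactly the functions $\Pi(r+\gamma PZ)$ with $\mathcal TZ=Z$.

For each actor entry $X$, let $\nu=\nu_X$ be a signed measure that agrees with $\pi$ on $F$. The *defect* of the backup relative to $\nu$ is the linear functional
$$\Delta_t(h,X)\,y=\sum_{\mathbf a}\big(\beta(\mathbf a)w_t(h,X,\mathbf a)-\nu(\mathbf a)w_{t-1}(h)\big)(y-\Pi y)(\mathbf a).\tag{6}$$
It vanishes on $F$. It is identically zero if and only if $w_t-w_{t-1}\nu/\beta$ lies in $F$ as a function of the last action.

**Fact 1.** *Suppose that $Y=r+\gamma PV$ and $V(s)=\nu[Y(s,\cdot)]$ for all $s$. Then $\mathcal TV=V+B$, where*
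$$B(s)=\mathbb E_s\sum_{t\ge1}\gamma^{t-1}\Delta_t(h_{t-1},x(s_t))\,Y(s_t,\cdot).$$
*Hence every fixed point $Z$ of $\mathcal T$ satisfies $Z-V=B+L(Z-V)$.*

**Fact 2.** *On-policy and with an additive critic, the function $\mathbf a\mapsto\pi(\mathbf a)$ satisfies $\Pi\pi\le1$.*

Both facts are proved in Appendix A. To see their meaning, take untruncated on-policy tree backup with $\lambda\le1$, and let
$$\nu=\pi\cdot\big(1+\lambda(\pi-\Pi\pi)\big).$$
This is a probability distribution with the same marginals as $\pi$, and all defects relative to it vanish. So decomposed tree backup evaluates a *correlated* joint policy, although the agents act independently.

### 3.2 The Evaluation–Improvement Mismatch

By (1), an agent that follows its local values increases the $\beta$-average of the target. This agrees with the evaluation when the evaluated measure is an increasing affine function of $\beta$. From now on we therefore take
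$$\nu=\alpha\beta+(1-\alpha)U,\qquad\alpha=\frac{1-\varepsilon'}{1-\varepsilon}.\tag{7}$$
This measure has marginals $\pi_i$, and it equals $\pi$ on-policy. In either case it agrees with $\pi$ on $F$.

**Definition.** A backup is *balanced* if, for every $t\ge1$ and at all deterministic histories, the function
$$\mathbf a_t\mapsto w_t-(1-\alpha)\,w_{t-1}\frac{U(\mathbf a_t)}{\beta(\mathbf a_t|s_t)}$$
belongs to $F$. Equivalently, all defects vanish at deterministic arguments.

On-policy, balance says that each trace decomposes in its latest action in the same way as the critic. TD(λ) is balanced. Tree backup with an additive critic is not, because it multiplies the agents' probabilities.

## 4 Limits of Decomposed Policy Gradients

The choice (7) might seem to be only one of many ways to obtain an improvement theorem. We now show that every admissible backup that departs from it fails.

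### 4.1 The Backup Dichotomy

An *improvement step* changes a deterministic actor at one state and one agent, to an action that the converged critic strictly prefers.

**Theorem 1 (Backup dichotomy).** *Fix an admissible backup in the model of Section 2.*

*(a) If it is unbalanced, there is a constant $\xi>0$ such that finding a $\xi$-rest point is PPAD-hard. There is also a game with a cycle of improvement steps. Both statements hold for games in which the critic update is a $\frac12$-contraction for every actor.*

*(b) If it is balanced and $\varepsilon'\ge\varepsilon$, an exact rest point can be computed in polynomial time. In every game one can choose a converged critic for each deterministic actor so that a single potential function strictly increases at every improvement step.*

*(c) If it is balanced and $\varepsilon'\ne\varepsilon$, then for every deterministic actor in every game without termination,*
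$$\mathbb E\,w_t^2\ge\Lambda^t,\qquad\Lambda=(1-\alpha)^2\big((1+\chi)^n-1-n\chi\big)>0.$$
*Here $\chi=\sum_bu(b)^2/\beta_i(b)-1>0$ depends only on $m$ and $\varepsilon$.*

Part (a) is proved in Appendix B, and parts (b) and (c) in Appendix A. Together, (a) and (b) classify all admissible backups when $\varepsilon'\ge\varepsilon$, which includes the on-policy case.

**Off-policy backups.** By (c), a balanced off-policy backup cannot have $w_k\equiv0$. Thus *every admissible finite-step off-policy backup is PPAD-hard*, for every $n\ge2$. This includes the one-step greedy target ($\varepsilon'=0$), whose exact rest points are the fixed points of ε-greedy value-decomposition Q-learning with randomized tie-breaking. Untruncated tree backup and Retrace have $|w_1|\le1$, so they are hard as soon as $\Lambda>1$.

### 4.2 Stochastic DOP

For DOP we can also prove convergence of the critic and locate the tolerance at which hardness appears.

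**Theorem 2 (Complexity of stochastic DOP).** *Consider the traces (3) on-policy, with an additive critic, $\kappa\in(0,1]$, $\lambda\in(0,1)$ and $k\ge2$.*

*(a) For every game and actor, the critic update converges geometrically to a unique converged critic.*

*(b) There is $c_*>0$, depending only on $n,m,\varepsilon,\gamma$, such that finding a $c_*\kappa\lambda$-rest point is PPAD-complete.*

*(c) A $2\kappa\lambda(1-\gamma)^{-3}$-rest point can be found in polynomial time.*

*(d) The hardness in (b) also holds for every factored critic in which no group is the whole team.*

The proof is in Appendix C. Unless all of PPAD is solvable in polynomial time, no deterministic choice of step sizes or update order brings DOP to rest, at the tolerance in (b), in polynomial time on all games. By (d), adding all interactions among up to $n-1$ agents does not help. In contrast, $\kappa=0$ gives a balanced backup, to which Theorem 1(b) applies.

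## 5 Didactic Example: Convergence to Nearly the Worst Policy

The mismatch at one step is small, but it accumulates. In our example, agent 1 chooses between a safe reward and a long sequence of coordination rounds. The sequence pays well only if the agents succeed slightly more often than independent exploration permits. The team almost never achieves this, but the correlated policy evaluated by the critic almost always does.

**Theorem 3.** *Let $n=m=2$ and consider the on-policy setting of Theorem 2, with any $\varepsilon,\kappa,\lambda,k$ allowed there. For every $\zeta>0$ there are a discount $\gamma<1$ and an acyclic game, with returns in $[0,1]$, that have the following properties.*

1. *DOP has a unique exact rest point, and its expected return is at most $\varepsilon/2+\zeta$. Every actor has expected return at least $\varepsilon/2-\zeta$.*
2. *Projected ascent along the local values of converged critics, with step sizes bounded away from zero, reaches this point in finitely many steps from every initial actor.*
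3. *Changing one agent's action at one state gives expected return at least $1-\varepsilon/2-\zeta$. This better actor is the unique exact rest point when $\kappa=0$.*

The proof is in Appendix D. DOP's reported settings are $\kappa=0.5$, $k=5$ and a final exploration rate of $0.05$. For these values, the two bounds on the return approach $0.025$ and $0.975$.

## 6 Closing Remarks

In our model, an improvement theorem for decomposed critics is possible only for balanced backups. On-policy, balance is easy to obtain, for example by averaging the agents' probabilities in (3) instead of multiplying them. Off-policy, it requires an exponential second moment, the cost that decomposed tree backup was designed to avoid.

The results are worst-case and require persistent exploration. The hardness tolerances are small constants that depend on the fixed parameters, and the horizon in Theorem 3 is long. We do not determine the complexity of balanced backups with $\varepsilon'<\varepsilon$; for them we prove only the second-moment bound. Reweighted regression losses and deterministic DOP lie outside our model.

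## A Mathematical details for decomposed backups

We identify a deterministic actor entry with its joint action $\mathbf g\in A^n$.

### A.1 Proof of Fact 1

Put $e=Y-\Pi Y$ and $Q=\Pi Y$. Then $r-Q=e-\gamma PV$. Since $\nu$ and $\pi$ agree on $F$, we also have $\pi[Q]=\nu[Q]=V-\nu[e]$. The $t$-th bracket in (5) therefore has expectation
$$\mathbb E_s\big(w_te(s_t,\mathbf a_t)-w_{t-1}\nu[e(s_t,\cdot)]\big)+\mathbb E_s\big(w_{t-1}V(s_t)-\gamma w_tV(s_{t+1})\big).$$
The first term equals $\mathbb E_s\,\Delta_tY(s_t,\cdot)$. After multiplication by $\gamma^{t-1}$, the second terms telescope to $V(s)$. All sums converge absolutely by (R1). ∎

### A.2 Proof of Fact 2

For a product measure, the additive projection is $\Pi y=\mathbb Ey+\sum_i(\mathbb E[y|a_i]-\mathbb Ey)$. With $p_i=\sum_b\pi_i(b)^2$, this gives
$$\Pi\pi(\mathbf a)=\Big(\prod_ip_i\Big)\Big(1+\sum_i\Big(\frac{\pi_i(a_i)}{p_i}-1\Big)\Big).$$
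For real numbers $z_i$ we have $1+\sum_iz_i\le\prod_i(1+z_i^+)$. Hence $\Pi\pi(\mathbf a)\le\prod_i\max\{p_i,\pi_i(a_i)\}\le1$. ∎

### A.3 Proof of Theorem 1(b)

Here $0<\alpha\le1$, so each $\nu_{\mathbf g}$ is a probability distribution. Consider the MDP with actions $\mathbf g\in A^n$, rewards $\nu_{\mathbf g}[r(s,\cdot)]$ and transitions $\nu_{\mathbf g}[P(s'|s,\cdot)]$.

Let $V_x$ be the value of a deterministic actor $x$ in this MDP, and put $Y=r+\gamma PV_x$. Balance gives $B=0$ in Fact 1, so $\Pi Y$ is a converged critic. If $x(s)=\mathbf g$, then (1) and (7) give
$$(1-\varepsilon')\big(q_i(s,b)-q_i(s,g_i)\big)=\nu_{(b,\mathbf g_{-i})}[Y(s,\cdot)]-V_x(s).$$
The right side is the advantage of $(b,\mathbf g_{-i})$ in the MDP. By the usual policy improvement theorem, each improvement step strictly increases $\sum_sV_x(s)$. An optimal deterministic policy has no positive advantage, so it gives an exact rest point. It can be computed by linear programming. ∎

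### A.4 Proof of Theorem 1(c)

Write $U/\beta=\prod_i(1+\psi_i)$ with $\psi_i=u(a_i)/\beta_i(a_i)-1$. Under $\beta$, the $\psi_i$ are independent with mean zero and variance $\chi$. Their products over distinct sets of agents are orthogonal, and $\Pi(U/\beta)=1+\sum_i\psi_i$. Hence
$$\|(I-\Pi)(U/\beta)\|_{L^2(\beta)}^2=(1+\chi)^n-1-n\chi.$$
Balance gives $(I-\Pi)w_t=(1-\alpha)w_{t-1}(I-\Pi)(U/\beta)$. Therefore $\mathbb E[w_t^2\mid h_{t-1},s_t]\ge\Lambda w_{t-1}^2$, and induction on $t$ finishes the proof. ∎

## B Proof of the hardness theorem

We reduce from the following problem.

**Pure-Circuit** (Deligkas et al., 2022, Theorem 2.1). An instance is a circuit, possibly cyclic, in which each node is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ to the nodes so that every gate is satisfied.

- A NOR gate has two inputs. Its output must be 1 if both inputs are 0, and 0 if either input is 1.
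- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

This problem is PPAD-complete.

### B.1 A witness of imbalance

We use the following hypotheses, with an integer $T\ge1$, a constant $C\ge1$ and a scale $\theta\in(0,1]$.

- **(H1)** For all $t\ge1$ and all arguments, $|w_t|\le C^t$ and $|\Delta_ty|\le\theta C^t\|y\|$.
- **(H2)** For $t\le T$, the quantity $\Delta_ty$ is $\theta C\|y\|$-Lipschitz in the actor entries. For $t<T$ it vanishes at deterministic arguments.
- **(H3)** There are a deterministic history $h^*=(\mathbf g^1,\mathbf a^1,\dots,\mathbf g^{T-1},\mathbf a^{T-1})$, two entries $(0,\mathbf g_{-1})$ and $(1,\mathbf g_{-1})$, and a function $f$ equal to plus or minus the indicator of a joint action, such that
$$\Delta_T(h^*,(1,\mathbf g_{-1}))f-\Delta_T(h^*,(0,\mathbf g_{-1}))f\ge\theta/C.$$

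In (H3), "agent 1" and "actions 0 and 1" are names for some agent and two of its actions.

**Lemma 1.** *Every admissible unbalanced backup satisfies (H1)–(H3) with $\theta=1$ and some $T,C$.*

*Proof.* All behavior probabilities are at least $(\varepsilon/m)^n$, so $\Pi$ is uniformly bounded and Lipschitz in the actor entry. Let $T$ be the first index at which a defect is nonzero at deterministic arguments, and let $h^*$ be the corresponding history. Then (R1) and (R2) give (H1) and (H2) for large $C$.

Suppose that $\Delta_T(h^*,\mathbf g)$ does not depend on $\mathbf g$. By (R3) and the invariance of $F$, this common functional is invariant under renaming each agent's actions. These renamings act transitively on $A^n$, so the functional is a multiple of $U$. It vanishes on constants and is therefore zero, a contradiction.

Hence the functional differs at two entries that disagree for just one agent. It then differs on some indicator, which gives (H3) after enlarging $C$. ∎

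The rest of this appendix proves the next lemma. Together with Lemma 1, it implies Theorem 1(a).

**Lemma 2.** *For an admissible backup satisfying (H1)–(H3), the conclusions of Theorem 1(a) hold with $\xi=c_*\theta$. The constant $c_*>0$ depends only on $T,C,n,m,\gamma,\varepsilon,\varepsilon'$ and $F$.*

Constants in $O(\cdot)$ below depend only on these quantities. We will choose positive rational constants $\omega$, then $\eta\le\omega/2$, and finally $c_*$.

### B.2 Threshold cells

A *cell* $v$ is a chain of states $v_1,\dots,v_T$. For $l<T$, the joint action $\mathbf a^l$ leads from $v_l$ to $v_{l+1}$ with probability $\omega$. Otherwise the episode ends.

Call an actor *regular* if, in every cell, it plays $\mathbf g^l$ at $v_l$ for $l<T$, and at $v_T$ it plays $\mathbf g_{-1}$ together with some mixture of 0 and 1 for agent 1. The actions allowed by this description are *designated*.

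**Base rewards.** Let $\bar f(b)$ be the mean of $f(b,\cdot)$ when the other agents are ε-greedy around $\mathbf g_{-1}$. Define
$$r^\circ(v_l,\mathbf a)=\rho\Big(C_l-\sum_i\mathbf 1\{a_i\ne g^l_i\}\Big)\qquad(l<T),$$
$$r^\circ(v_T,\mathbf a)=\rho\Big(C_T+f(\mathbf a)-\bar f(a_1)-3\cdot\mathbf 1\{a_1\notin\{0,1\}\}-3\sum_{i\ge2}\mathbf 1\{a_i\ne g_i\}\Big).$$
Under a regular actor, actions 0 and 1 have the same expected base reward at $v_T$. So $\beta[r^\circ]$, and hence $\nu[r^\circ]$, does not depend on agent 1's mixture. We can therefore choose the constants $C_l$ so that
$$\nu[r^\circ(s,\cdot)]=0\quad\text{at every state, for every regular actor.}\tag{8}$$
Choose a rational $\rho>0$ with $\|r^\circ\|\le\frac12$. Replacing an undesignated action by a designated one gains at least $\rho$ in base reward, whatever the other agents do.

**Outputs.** For $\sigma\in\{0,1\}$, put
$$G_\sigma=(\gamma\omega)^{T-1}\Big(\prod_{l<T}\beta_{\mathbf g^l}(\mathbf a^l)\Big)\,\Delta_T(h^*,(\sigma,\mathbf g_{-1}))\,r^\circ(v_T,\cdot),\qquad\Gamma=G_1-G_0.$$
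The function $r^\circ(v_T,\cdot)-\rho f$ is additive. Thus (H1) and (H3) give $|G_\sigma|=O(\theta)$ and $\Gamma=\Omega(\omega^{T-1}\theta)>0$. For a fixed point $Z$ of $\mathcal T$, the *output* of cell $v$ is
$$z_v=(Z(v_1)-G_0)/\Gamma.$$

**Wiring.** Each cell has a prescribed *drive*
$$d_v=o_v+\sum_{v'}\ell_{vv'}z_{v'},\qquad|o_v|\le1,\quad\sum_{v'}|\ell_{vv'}|\le2,$$
with rational coefficients. From $v_T$, the game moves to $v'_1$ with probability $\eta\ell_{vv'}^+$ if $a_1=1$, and with probability $\eta\ell_{vv'}^-$ if $a_1=0$. The remaining mass terminates. The reward is $r^\circ$, except that at $v_T$ we add
$$\gamma\eta\Big(o_v\Gamma-G_0\sum_{v'}\ell_{vv'}\Big)\mathbf 1\{a_1=1\}.$$
Thus $\|r-r^\circ\|=O(\eta\theta)$. If the actor is within distance $\delta$ of a regular actor, (1) shows that the converged critic satisfies
$$q_1(v_T,1)-q_1(v_T,0)=\gamma\eta\Gamma d_v+O(\delta).\tag{9}$$

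### B.3 Behavior of a cell

**Step 1: contraction.** Every row of $P$ has mass at most $\omega$. A trajectory started at time 1 is therefore alive at time $t$ with probability at most $\omega^{t-1}$. If $C\omega\le\frac12$, both the constant and the linear part of $Q\mapsto Z_Q$ have norm $O(1)$.

It follows that the critic update, the map $\mathcal T$ and the map $V\mapsto\nu[r+\gamma PV]$ all have linear parts of norm $O(\omega)$. Take $\omega$ small enough that these norms are at most $\frac12$ and $\|r\|\le1$. The fixed points $Q_x$, $Z$ and $V$ are then unique and of size $O(1)$.

The series converge uniformly in $x$, so $Q_x$ is continuous in $x$. Brouwer's theorem, applied to the projected actor step, shows that an exact rest point exists.

**Step 2: rest points are nearly regular.** At a $\xi$-rest point, $\|Q-Q_x\|\le2\xi$. So (4) holds for $Q_x$ with tolerance $5\xi$. From now on, local values refer to $Q_x$.

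The target $r+\gamma PZ$ differs from $r^\circ$ by $O(\omega)$. For small $\omega$, every undesignated action therefore has a local value at least $\rho/2$ below that of a designated action. Hence $x$ is within distance $O(\xi)$ of a regular actor.

**Step 3: outputs report the actor's choices.** Say that cell $v$ is *set to $\sigma$* if $x_1(\sigma|v_T)\ge1-\eta$. We claim that, for small $\omega$ and every actor within distance $\eta\theta$ of a regular actor,
$$\|Z\|=O(\theta),\qquad Z(v_1)=G_\sigma+O(\eta\theta)\ \text{ whenever $v$ is set to $\sigma$}.\tag{10}$$

By (8), $\nu[r]=O(\eta\theta)$ at every state. Thus $\|V\|=O(\eta\theta)$, and $Y=r+\gamma PV$ satisfies $\|Y-r^\circ\|=O(\eta\theta)$. By (H1), $\|B\|=O(\theta)$. Put $R=Z-V$. Fact 1 gives $R=B+LR$, so $\|R\|=O(\theta)$. This proves the first claim.

For the second claim, we simplify the series for $B(v_l)$ in three ways.

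- Replacing $Y$ by $r^\circ$ changes it by $O(\eta\theta)$.
- A trajectory that has already made the transition out of $v_T$ is alive at time $t$ with probability at most $2\eta\omega^{t-2}$. All such terms together contribute $O(\eta\theta)$.
- The base rewards at $v_1,\dots,v_{T-1}$ are additive, so the defects annihilate them.

Only the first visit to $v_T$ remains:
$$B(v_l)=(\gamma\omega)^{T-l}\Big(\prod_{j=l}^{T-1}\beta(\mathbf a^j|v_j)\Big)\Delta_{T-l+1}(h,x(v_T))\,r^\circ(v_T,\cdot)+O(\eta\theta),$$
where $h=(x(v_l),\mathbf a^l,\dots,x(v_{T-1}),\mathbf a^{T-1})$. If $v$ is set to $\sigma$, its actor entries are within $\eta$ of the corresponding deterministic entries. Then (H1) and (H2) give
$$B(v_1)=G_\sigma+O(\eta\theta),\qquad B(v_l)=O(\eta\theta)\quad(l\ge2).$$

It remains to bound $LR$. Let $M=\max_{l\ge2}|R(v_l)|$, with $M=0$ if $T=1$. By (5), the $t$-th term inside the expectation defining $LR$ is at most $O(C^t)\max_{\mathbf a}|PR(s_t,\mathbf a)|$ in absolute value. This maximum is at most $\omega M$ at $v_j$ for $j<T$, and at most $2\eta\|R\|$ at $v_T$. The terms after leaving $v_T$ contribute $O(\eta)\|R\|$ in total. So for every $l$,
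$$|LR(v_l)|\le O(\omega)M+O(\eta\theta)\le M/2+O(\eta\theta),$$
provided $\omega$ is small. Applying $R=B+LR$ at $l\ge2$ gives $M=O(\eta\theta)$. Applying it at $l=1$ proves (10).

**Choice of constants.** Now fix $\omega$, so that $\Gamma$ is at least a fixed positive multiple of $\theta$. By (10), there is $K\ge1$, independent of $\eta$, $\theta$ and the wiring, such that $|z_v|\le K$ for all cells, and $|z_v-\sigma|\le K\eta$ for cells set to $\sigma$. Fix $\eta\le\min\{\omega/2,1/(20K)\}$. Then
$$|z_v|\le K,\qquad|z_v-\sigma|\le\tfrac1{20}\ \text{ whenever $v$ is set to $\sigma$}.\tag{11}$$
Put $N=\lceil20K\rceil$ and $\mu=1/(50N)$.

**Step 4: choices follow the drives.** Consider a $\xi$-rest point with $\xi=c_*\theta$. For small $c_*$, Step 2 puts the actor within $\eta\theta$ of a regular one, so (11) applies. We also take $c_*$ small enough that the error in (9) is at most $\gamma\eta\Gamma\mu/2$.

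If $|d_v|\ge\mu$, the inferior of the actions 0 and 1 then has probability at most $10\xi/(\gamma\eta\Gamma\mu)$. Undesignated actions have probability $O(\xi)$. Decrease $c_*$ so that the sum of these bounds is at most $\eta$. None of the requirements on $c_*$ depends on $\theta$. We obtain
$$d_v\ge\mu\ \Rightarrow\ v\text{ is set to }1,\qquad d_v\le-\mu\ \Rightarrow\ v\text{ is set to }0.\tag{12}$$

### B.4 The reduction

Give each circuit node $p$ a group of $N$ cells, and let $\bar z_p$ be their average output. Define a quantity $D$ for each node.

- For the output of a NOR gate with inputs $p,p'$, let $D=\frac12-\bar z_p-\bar z_{p'}$.
- For the two outputs of a PURIFY gate with input $p$, let $D=\bar z_p-\frac13$ and $D=\bar z_p-\frac23$.

The $j$-th cell of a node has drive $D+j/(20N)$, for $j=1,\dots,N$. The game has $TN$ states per node and uses finitely many fixed rational constants. It can therefore be built in polynomial time.

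Given a $\xi$-rest point, assign $\sigma\in\{0,1\}$ to a node if all its cells are set to $\sigma$, and assign $\bot$ otherwise. This assignment is read directly from $x$. By (11) and (12), it has three properties.

1. A node with value $\sigma$ has $|\bar z-\sigma|\le\frac1{20}$.
2. A node with $D\ge\frac1{10}$ has value 1, and a node with $D\le-\frac1{10}$ has value 0.
3. Every node has $\bar z\ge-\frac1{20}-\frac KN\ge-\frac1{10}$. Indeed, its drives are more than $2\mu$ apart, so at most one of its cells is not set.

Consider a NOR gate. Two inputs equal to 0 give $D\ge\frac25$. An input equal to 1 gives $D\le\frac12-\frac{19}{20}+\frac1{10}=-\frac7{20}$. So the gate is satisfied.

Consider a PURIFY gate. Input 0 makes both values of $D$ less than $-\frac1{10}$, and input 1 makes both greater than $\frac1{10}$. For any input, either $\bar z_p\ge\frac12$ and the first output is 1, or $\bar z_p\le\frac12$ and the second output is 0. So this gate is also satisfied, and PPAD-hardness follows.

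### B.5 An improvement cycle

Take three cells with drives $d_j=\frac12-z_{j-1}$, with indices modulo 3. A deterministic regular actor is described by three bits. For such an actor, (9) holds with no error term and (11) applies. Each cell therefore strictly prefers the negation of its predecessor's bit. Hence
$$010\to110\to100\to101\to001\to011\to010$$
is a cycle of improvement steps. This completes the proof of Lemma 2. ∎

## C Proof of the theorem on stochastic DOP

**Part (a).** On-policy, $\pi[Q(s_t,\cdot)]$ is the conditional mean of $Q(s_t,\mathbf a_t)$. Apply the self-adjointness of $\Pi$ to the last action in each term of (5). This gives
$$\mathcal TZ(s)=\mathbb E_s\sum_{t\ge1}\gamma^{t-1}\big(w_tr_t+\varphi_t\,(r+\gamma PZ)(s_t,\mathbf a_t)\big),\qquad\varphi_t=w_{t-1}-\Pi w_t.\tag{13}$$
In (3), $c_t$ is either zero or $c_{t-1}\lambda\pi(\mathbf a_t|s_t)$. Fact 2 gives $\Pi c_t\le c_{t-1}$, so $\varphi_t\ge0$.

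The conditional mean of $\varphi_t$ equals that of $w_{t-1}-w_t$, and the latter quantities sum to at most 1 along every trajectory. Hence $\|L\|\le\gamma$. Along the critic iteration, $Z_Q$ evolves by $\mathcal T$, which proves (a).

**Hardness in (b) and (d).** On-policy, (6) becomes
$$\Delta_ty=\kappa\,\mathbb E_{\mathbf a_t\sim\pi}\big[c_t\,(y-\Pi y)(\mathbf a_t)\big].$$
Since $0\le c_t\le\lambda$ for $t\ge1$, and $\|y-\Pi y\|_{L^2(\pi)}\le\|y\|$, we get
$$|\Delta_ty|\le\kappa\lambda\|y\|.\tag{14}$$
The functional $\Delta_1/(\kappa\lambda)$ is Lipschitz in the actor entry and does not depend on $\kappa$, $\lambda$ or $k$.

It is nonzero at deterministic entries because $\pi\notin F$. To check this, take in each coordinate the difference between the greedy action and one other action. The resulting $n$-fold difference annihilates every function that omits an agent, but it maps $\pi$ to $(1-\varepsilon)^n$.

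The symmetry argument of Lemma 1 now gives (H1)–(H3) with $T=1$, $\theta=\kappa\lambda$ and a constant $C$ independent of $\kappa,\lambda,k$. Lemma 2 proves hardness. For given $n$ and $m$ there are finitely many spaces $F$, so one $c_*$ serves for all of them.

**Membership in (b).** We use the following result of Etessami and Yannakakis (2010). Suppose that a self-map of a rational polytope is computable in polynomial time and has a Lipschitz constant of polynomial bit length. Then finding a point that it moves by at most a given $\zeta>0$ is in PPAD.

Let $P^\pi$ be the state transition matrix under $\pi$. The coefficients of $\mathcal T$ are obtained from $x$, the game and $(I-\gamma\lambda P^\pi)^{-1}$ by a bounded number of matrix operations. Both this inverse and $(I-L)^{-1}$ have norm at most $1/(1-\gamma)$. So the converged local values $q(x)$ are bounded, computable in polynomial time, and Lipschitz with a polynomially bounded constant.

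Apply the quoted result to $x\mapsto x^+=\mathrm{Proj}(x+q(x))$, with Euclidean projection onto each simplex. Suppose $\|x^+-x\|\le\zeta$. For any point $p$ of one of the simplices, the projection inequality gives
$$\langle q,p-x^+\rangle\le\langle x^+-x,p-x^+\rangle\le2\zeta.$$
Thus the gap in (4) is at most $(2+m\|q\|)\zeta$. A small enough $\zeta$ yields the required rest point.

**Part (c).** Let $x$ be an optimal deterministic actor for the MDP of Appendix A.3, with value $V$ and $Y=r+\gamma PV$. The conditional means $\mathbb E_\pi[Y|a_i]$ satisfy (4) with tolerance zero.

We have $\|Y\|\le1/(1-\gamma)$, so (14) gives $\|B\|\le\kappa\lambda(1-\gamma)^{-2}$. Fact 1 and $\|L\|\le\gamma$ then give $\|Z-V\|\le\kappa\lambda(1-\gamma)^{-3}$. By (1), the converged local values differ from $\mathbb E_\pi[Y|a_i]$ by at most this amount. Hence $x$ and its converged critic form a $2\kappa\lambda(1-\gamma)^{-3}$-rest point. ∎

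## D Proof for the didactic example

**The game.** Let $A=\{0,1\}$, and fix a rational $0<\delta\le\min\{\zeta/5,1/10\}$. At the initial state, $a_1=0$ ends the episode with reward $1-5\delta+\delta a_2$. The action $a_1=1$ gives no reward and leads to the state $(H,0)$.

A state $(l,j)$, with $1\le l\le H$ and $0\le j\le H-l$, records $l$ remaining rounds and $j$ successes. For $l\ge2$ the next state is $(l-1,j+a_1a_2)$ and the reward is zero. For $l=1$ the episode ends with reward $f(j+a_1a_2)$, where
$$f(j)=(1-\delta)\mathbf 1\{j>\tau H\}+\delta j/H.$$
This function is strictly increasing. We choose $\tau$, $H$ and $\gamma$ below.

**Step 1: both agents choose action 1 in every round.** Suppose that the actor plays $(1,1)$ at all levels up to $l$. The executed actions at these levels are independent Bernoulli variables with mean $p=1-\varepsilon/2$. Let $N_t$ count the successes in the first $t$ such rounds.

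Put $\bar Z(l,j)=\gamma^{1-l}Z(l,j)$ and $\bar Z(0,j)=f(j)$. Equation (13) becomes
$$\bar Z(l,j)=\sum_{t=1}^l\mathbb E\big[\varphi_t\bar Z(l-t,j+N_t)\big]+\mathbb E\big[w_lf(j+N_l)\big].\tag{15}$$
The weights are nonnegative and have total mass $\sum_{t\le l}\mathbb E(w_{t-1}-w_t)+\mathbb Ew_l=1$. By induction,
$$\bar Z(l,j)=\sum_{d=0}^l\mu_l(d)f(j+d)$$
for a probability vector $\mu_l$ that does not depend on $j$, $f$ or $\gamma$. In particular, $\bar Z(l,\cdot)$ is strictly increasing.

The expected target at $(l+1,j)$ is $\gamma^l\bar Z(l,j+a_1a_2)$. Each agent executes action 1 with probability at least $\varepsilon/2$. So both agents prefer action 1 there, by a margin that is bounded below uniformly over the actor entries at that level. Starting from $l=0$, induction shows that every exact rest point plays $(1,1)$ in every round.

**Step 2: the critic overestimates the success rate.** Extend the sequence of independent actions indefinitely. The residual of the success indicator is
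$$e(\mathbf a)=a_1a_2-\Pi(a_1a_2)=(a_1-p)(a_2-p).$$
Define $W=\sum_{t\ge0}\mathbb Ew_t<\infty$ and $D=\sum_{t\ge1}\mathbb E[w_te(\mathbf a_t)]$. By (3),
$$D=\kappa\big(p(1-p)(2p-1)\big)^2\sum_{t=1}^{k-1}\lambda^t\big(\mathbb E\,\pi(\mathbf a)\big)^{t-1}>0.$$
Choose $p^2<\tau<\tau'<\min\{1,p^2+D/W\}$, and set
$$\Phi(\omega)=\sum_{t\ge1}\mathbb E\big[\varphi_t\exp(-\omega(N_t-\tau't))\big].$$
Since $\varphi_t=O(\lambda^t)$, this function is smooth near zero, and $\Phi(0)=1$. Self-adjointness of $\Pi$ and summation by parts give
$$-\Phi'(0)=\sum_{t\ge1}\mathbb E\big[(w_{t-1}-w_t)(N_t-\tau't-e(\mathbf a_t))\big]=W(p^2-\tau')+D>0.$$
Pick $\omega>0$ with $\Phi(\omega)<1$ and $\lambda\exp(\omega)\le1$.

Let $M_l=\sum_d\mu_l(d)\exp(-\omega(d-\tau'l))$, so that $M_0=1$. The recursion (15) and the bound $w_l\le\lambda^l$ give
$$M_l\le\Phi(\omega)\max_{l'<l}M_{l'}+1.$$
Hence $M_l\le1/(1-\Phi(\omega))$ for all $l$. Markov's inequality now yields
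$$\mu_H\{d\le\tau H\}\le\frac{\exp(-\omega(\tau'-\tau)H)}{1-\Phi(\omega)}\longrightarrow0.$$
The true success rate is $p^2<\tau$, so also $\Pr(N_H>\tau H)\to0$.

**Step 3: the initial choice.** Take $H$ so large that both probabilities are at most $\delta$. Then take a rational $\gamma<1$ with $\gamma^H\ge1-\delta$. The critic values the coordination branch at
$$\gamma^H\bar Z(H,0)\ge(1-\delta)^3\ge1-3\delta,$$
whereas its true value is at most $2\delta$.

The safe reward is at most $1-4\delta$, so agent 1 strictly prefers the coordination branch. Agent 2 strictly prefers action 1 at the initial state, because the safe action is executed with positive probability. Together with Step 1 and Theorem 2(a), this shows that there is exactly one exact rest point.

Its return is at most $\varepsilon/2+2\delta$. Every actor obtains at least $(\varepsilon/2)(1-5\delta)$. Switching agent 1 to the safe action gives at least $(1-\varepsilon/2)(1-5\delta)$. These are the stated bounds.

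If $\kappa=0$, the weights in (15) are constants and $\mu_l$ is binomial. The critic then values the coordination branch at no more than $2\delta<1-5\delta$. So the unique exact rest point takes the safe action.

Finally, consider projected ascent. Once all lower levels have reached $(1,1)$, the preferences at the next level have a fixed positive margin. That level reaches $(1,1)$ in finitely many steps and stays there. Induction over the levels, ending at the initial state, proves the convergence claim. ∎

## E Related works

The family (2) follows the return-based operators of Munos et al. (2016) and their trajectory-dependent extension by Daley et al. (2023). Their convergence guarantees concern critics that are tabular in the whole action. Touati et al. (2018) show that tree backup and Retrace can diverge off-policy with general linear features. Our obstruction is different, since the critic converges for every actor in our hard games.

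That an additive on-policy fit preserves the policy gradient is a case of compatible function approximation (Sutton et al., 1999). The closed form of the additive projection is the first-order Hoeffding decomposition, which J. Wang et al. (2021) derive for value factorization. The use of randomized policies and a fixed point theorem to obtain self-consistent critics goes back to de Farias and Van Roy (2000).

Daskalakis et al. (2023) and Jin et al. (2023) prove PPAD-hardness of stationary equilibria in general-sum stochastic games. Our cells follow their approach of letting a decision read the values of other states. Their players have different rewards, whereas ours share one reward and the conflict comes from the defect (6). Averaging over shifted thresholds is adapted from Daskalakis et al. (2009), and the source problem is due to Deligkas et al. (2022).
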